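# On the Limits of Variable Selection in Semiparametric Mixture Cure Models under Heavy Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable selection in the logistic/Cox mixture cure model must decide whether each covariate changes the chance of cure, the hazard of the uncured, or both. We determine how the sample size needed for these decisions depends on follow-up. We assume independent censoring, bounded covariates with a common marginal law, bounded coefficient norms, and a baseline hazard that is initially within a constant factor of a known reference. For every censoring distribution and every sufficiently small minimum effect size, we prove minimax lower bounds governed by the first, third and fifth truncated moments of the follow-up time. If the covariate law is known and mildly regular, a minimum distance method attains these bounds, up to constants when the number of active covariates is bounded. For example, take $p$ binary covariates and follow-up $\varepsilon$ on the cumulative hazard scale. Selecting the latency variables takes order $\varepsilon^{-3}\log 2p$ patients, and selecting the incidence variables takes $\varepsilon^{-3}\log 2p+\varepsilon^{-5}$. For covariates with at least three values the ordering reverses: latency takes $\varepsilon^{-1}\log 2p+\varepsilon^{-3}$, and incidence takes only $\varepsilon^{-1}\log 2p$.

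**Key Words:** Mixture cure model, Variable selection, Minimax lower bound, Heavy censoring, Follow-up, Minimum distance.

## 1. Introduction

A mixture cure model describes a population in which some patients never experience the event of interest. Its most common form has a logistic regression for the probability of being uncured, called the incidence, and a Cox regression for the event time of the uncured, called the latency (Kuk and Chen, 1992; Sy and Taylor, 2000). A main reason to use it is to separate curative effects from effects on timing.

Penalized likelihood methods for choosing the variables in each part were developed by Liu *and others* (2012) and Masud *and others* (2018). Building on Fang *and others* (2005), Zhu and Shao state root-$n$ consistency and oracle properties for such methods when $\int_0^\infty P(C>t)\,dH_0(t)<\infty$. Here $C$ is the censoring time and $H_0$ is the baseline cumulative hazard. They single out heavy censoring as a main difficulty. Their statements hold the censoring distribution fixed, however, and their condition only becomes easier to satisfy as follow-up shortens.

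Other work on limited follow-up concerns identifiability (Li *and others*, 2001; Hanin and Huang, 2014) or numerical behavior. Musta *and others* (2022) discuss the instability of incidence estimates, and Bi *and others* (2026) show by simulation that cure model tests lose power with short follow-up. We know of no earlier bound that quantifies what censoring costs every selection method.

This paper gives such bounds and shows that they are sharp. The required sample size is the sum of two terms. The first is the cost of finding the active covariates, and it is proportional to the logarithm of the number of candidates. The second is the cost of assigning them to the incidence or the latency, and it does not grow with the number of candidates. The two terms involve different moments of the follow-up time. They also depend on whether the covariates are binary. The lower bounds (Theorem 1) allow arbitrary dependence among covariates. The upper bounds (Theorem 2) need a known covariate law with limited dependence, but need no knowledge of the censoring law. The two differ only by constants and, in the second term, by the logarithm of the number of active covariates.

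Several ingredients are borrowed. One of our three constructions uses a sign symmetry that Papadopoulos and Santos Silva (2012) identified in Poisson-logit models. Testing arguments for support recovery are standard in linear regression (Wainwright, 2009). Our method uses cumulative martingale residuals, as in Lin *and others* (1993), with test functions from a Fourier class like that of Barron (1993).

Section 2 describes the model and the method. Section 3 gives the lower and upper bounds, and Section 4 works out a two-arm trial numerically. Section 5 discusses the scope of the results. The lemmas are proved in Section 6.

## 2. Variable Selection via Minimum Distance

We observe independent copies of $(T,\Delta,X)$, where $T=\min(T^*,C)$ and $\Delta=\mathbb I(T^*\le C)$. The covariates $X\in\mathbb R^p$ are candidates for both parts of the model. With $\sigma(u)=1/(1+e^{-u})$ and $\Psi=(\alpha,\gamma,\beta,H)$, the model is

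$$
\pi=\sigma(\alpha+\gamma^{\mathrm T}x),\qquad \theta=e^{\beta^{\mathrm T}x},\qquad F(t|x)=P(T^*\le t\mid x)=\pi\{1-e^{-\theta H(t)}\}. \tag{1}
$$

Let $h$ be the density of $H$, and put $S=1-F$, $f=h\theta\pi e^{-\theta H}$ and $\lambda=f/S$. Quantities belonging to a second parameter $\tilde\Psi$ carry a tilde. The targets of selection are

$$
J_\gamma=\{j:\gamma_j\ne0\},\qquad J_\beta=\{j:\beta_j\ne0\},\qquad J_\cup=J_\gamma\cup J_\beta .
$$

Fix a continuous, strictly increasing and unbounded reference cumulative hazard $H_0$, and replace each time $t$ by $H_0(t)$. On this scale the reference hazard is one, and the integral of Zhu and Shao equals $EC$. Define

$$
G(t)=P(C\ge t),\qquad m_k=E\min(C,1)^k=k\int_0^1t^{k-1}G(t)\,dt .
$$

Fix $L\ge4$. For $1\le s\le p$ and $0<\rho\le1$, let $\Theta(s,\rho)$ consist of the parameters such that:

- $|\alpha|$, $\|\gamma\|_1$ and $\|\beta\|_1$ are at most $L$;
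- $|J_\cup|\le s$, and every nonzero entry of $\gamma$ and $\beta$ is at least $\rho$ in absolute value;
- $H(\infty)=\infty$, and $1/L\le h\le L$ on $[0,1]$.

No smoothness of $h$ is assumed. We use the following conditions.

$(C_1)$: $C$ is finite and independent of $(T^*,X)$, and $P(C>0)>0$.

$(C_2)$: Every $X_j$ has the same law $\nu$, with mean zero, variance one and support in $[-L,L]$.

Let $q(x)=x^2-xEX_1^3-1$, which is orthogonal to $1$ and $x$ in $L^2(\nu)$, and put

$$
\kappa=Eq(X_1)^2=EX_1^4-(EX_1^3)^2-1\le L^2 .
$$

Thus $\kappa=0$ exactly when the covariates are binary. The roots $x_-<x_+$ of $q$ have product $-1$. They lie in $[-L,L]$, because $E\{(X_1-x_\mp)^2(X_1-x_\pm)\}=0$. If $\varphi\in C^2[-L,L]$ and $\ell$ is the affine function agreeing with $\varphi$ at $x_\pm$, the interpolation error formula gives

$$
\varphi(x)-\ell(x)=\tfrac12\varphi''(\xi_x)\,q(x)\quad\text{for some }\xi_x\in[-L,L]. \tag{2}
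$$

The last condition is needed only for the upper bounds.

$(C_3)$: The law of $X$ is known. The conditional law $\nu_j$ of $X_j$ given the other covariates satisfies $\nu_j\ge\nu/L$, and $|q(X_1)|\le L\sqrt\kappa$ almost surely.

For independent covariates with any fixed bounded law, both inequalities hold once $L$ is large enough.

**The method.** Suppose there are $2n$ observations. The first $n$ form a pilot sample, used only to compute $\hat G(t)=n^{-1}(1+\#\{i:T_i\ge t\})$. The time weights and their norms are

$$
\mathcal W=\{1,\;t,\;t^2,\;\hat G(t)^{-1/2}\},\qquad \|w\|^2=\int_0^1w^2\hat G\,dt .
$$

Let $J\subset\{1,\dots,p\}$ be nonempty. For a real function $\psi$ of $x_J\in[-L,L]^J$, define

$$
\|\psi\|_A=\inf\Big\{\int(1+\|\omega\|_1)^2\,d|\mu|(\omega):\ \psi(x_J)=\int e^{\mathrm i\omega^{\mathrm T}x_J}\,d\mu(\omega)\Big\},
$$

where $\mu$ ranges over complex measures. With $r_j=d\nu/d\nu_j\le L$, put

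$$
\mathcal V_J=\{1\}\cup\{r_j,\ r_jq(x_j)/\sqrt\kappa:\ j\in J\},\qquad \mathcal F_J=\{v\psi:\ v\in\mathcal V_J,\ \|\psi\|_A\le1\}.
$$

The functions involving $q$ are omitted if $\kappa=0$. For a candidate $\tilde\Psi$, the remaining $n$ observations give the residuals

$$
R_n(\tilde\Psi;w,t,\phi)=\frac1n\sum_i\phi(X_i)\Big\{\Delta_iw(T_i)\mathbb I(T_i\le t)-\int_0^{t\wedge T_i}w(u)\tilde\lambda(u|X_i)\,du\Big\}.
$$

Let $\hat\Psi_J$ minimize, to within $n^{-1/2}$, the criterion

$$
\sup_{w\in\mathcal W,\ t\le1,\ \phi\in\mathcal F_J}|R_n(\tilde\Psi;w,t,\phi)|/\|w\| \tag{3}
$$

over those $\tilde\Psi\in\Theta(s,\rho)$ whose active set lies in $J$. Restricting to countable dense subsets makes this choice measurable.

The method has two stages. First, $\hat J_\cup$ is the active set of $\hat\Psi_{\{1,\dots,p\}}$. Second, $\hat J_\gamma$ and $\hat J_\beta$ are the supports of $\hat\Psi_{\hat J_\cup}$. Both are empty if $\hat J_\cup$ is empty.

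## 3. Minimax Optimal Properties

The three selection problems are governed by

$$
I_\cup=m_3\rho^2+\kappa m_1\rho^4,\qquad I_\beta=m_3\rho^2,\qquad I_\gamma=m_5\rho^2+\kappa m_1\rho^4 . \tag{4}
$$

The odd moments appear because a difference between log densities that grows like $t^k$ carries information of order $m_{2k+1}$. The first lemma makes this precise. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$, except where stated. We write $P_\Psi$ for the law of one observation.

**Lemma 1.** Assume $(C_1)$. Suppose that, for all $t\ge0$ and $x\in[-L,L]^p$, we have $S\ge1/4$, $f\le2e^{-3t/4}$ and

$$
|\log(\tilde f/f)|\le\min\{(1+t)/8,\ A_0(x)(1+t)+A_1t+A_2t^2\}.
$$

Then $\chi^2(P_{\tilde\Psi},P_\Psi)\lesssim m_1EA_0(X)^2+m_3A_1^2+m_5A_2^2$.

**Theorem 1.** Assume $(C_1)$ and $(C_2)$. There are $c,\rho_0>0$, depending only on $L$, with the following property. Let $\rho\le\rho_0$, $0<\eta\le1/4$ and $\bullet\in\{\cup,\beta,\gamma\}$. Suppose a method based on $n$ observations returns $J_\bullet$ with probability at least $1-\eta$ under every $\Psi\in\Theta(s,\rho)$. Then

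$$
n\ge c\left\{\frac{\log(p/\eta)}{I_\cup}+\frac{\log(1/\eta)}{I_\bullet}\right\}.
$$

The method may use the laws of $C$ and $X$. Recovering the signs of the entries of $\gamma$ with the same guarantee requires $n\ge c\log(1/\eta)/I_\beta$.

**Proof of Theorem 1.** Suppose an event has probability at least $1-\eta$ under $\tilde\Psi$ and at most $\eta/k$ under $\Psi$, where $k\ge1$. The Kullback–Leibler divergence is at most $\chi^2$, and it decreases when only this event is observed. Hence

$$
n\chi^2(P_{\tilde\Psi},P_\Psi)\ge(1-\eta)\log(k/\eta)-\log2\ge\tfrac14\log(k/\eta). \tag{A.1}
$$

Put $z=x_j-x_-$ and $d=x_+-x_-\in[2,2L]$. Let $\Psi_j(a,g,b,B)$ be the parameter with

$$
\pi=\sigma(a+gz),\qquad \theta H(t)=e^{bz}B(t).
$$

That is, $\gamma_j=g$, $\beta_j=b$, all other slopes vanish, $\alpha=a-gx_-$ and $H=e^{-bx_-}B$.

In the constructions below, each nonzero slope has absolute value in $[\rho,3\rho]$, $|a|\le\log3$, and $1/(1+e)\le B'\le1$ on $[0,1]$. For small $\rho_0$ the parameters therefore lie in $\Theta(1,\rho)$, apart from one limiting case treated in Step 3. Each log density ratio is $O\{\rho(1+t)\}$, so Lemma 1 applies when $\rho_0$ is small.

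*Step 1: finding the covariate.* Take $\Psi=\Psi_j(0,0,0,t)$, which does not depend on $j$. Take $\tilde\Psi=\Psi_j(0,g,-\rho,t)$, where $2\sigma(gd)=e^{\rho d}$. Then $g=2\rho+O(\rho^2)$ and

$$
\log(\tilde f/f)=\{\log2\sigma(gz)-\rho z\}-(e^{-\rho z}-1)t .
$$

The term in braces vanishes at $z=0$ and $z=d$, and its second derivative is $O(\rho^2)$. By (2) it is $O(\rho^2|q(x_j)|)$. Lemma 1 gives $\chi^2\lesssim I_\cup$.

All three targets are empty under $\Psi$ and equal $\{j\}$ under $\tilde\Psi$. For some $j$, the method returns $\{j\}$ with probability at most $\eta/p$ under $\Psi$. Thus (A.1) gives $nI_\cup\gtrsim\log(p/\eta)$.

*Step 2: the latency.* Take $\Psi=\Psi_1(0,\rho,0,t)$ and $\tilde\Psi=\Psi_1(0,-\rho,\rho,t)$. Since $\sigma(-u)e^u=\sigma(u)$,

$$
\log(\tilde f/f)=-(e^{\rho z}-1)t ,
$$

and so $\chi^2\lesssim I_\beta$. These parameters have different latency supports and opposite signs of $\gamma_1$. Recovering either therefore requires $nI_\beta\gtrsim\log(1/\eta)$.

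*Step 3: the incidence.* Take $\Psi=\Psi_1(-\log3,0,\rho,t)$, for which $\pi\equiv1/4$. Take $\tilde\Psi=\Psi_1(0,g,b,B)$, where

$$
B(t)=\frac t2-\log\cosh\frac t2,\qquad e^{bd}-1=2(e^{\rho d}-1),\qquad 2\sigma(gd)=e^{(\rho-b)d}.
$$

Then $b=2\rho+O(\rho^2)$ and $g=-2\rho+O(\rho^2)$, so the incidence supports differ.

This $B$ is bounded, so $\tilde\Psi$ is only a limit of points of $\Theta(1,\rho)$. To see that this is harmless, continue $B$ with slope one after a time $M\ge1$. The resulting parameter lies in $\Theta(1,\rho)$, and the law of the sample changes by at most $nP(C>M)$ in total variation. Letting $M\to\infty$, the guarantee of the method also holds at $\tilde\Psi$.

Since $B'e^{-B}=e^{-t}/2$,

$$
\begin{aligned}
\log(\tilde f/f)={}&\{\log2\sigma(gz)+(b-\rho)z\}+\big\{(e^{\rho z}-1)-\tfrac12(e^{bz}-1)\big\}\,t\\
&+(e^{bz}-1)\log\cosh(t/2).
\end{aligned}\tag{A.2}
$$

Both terms in braces vanish at $z=0$ and $z=d$ and have second derivatives $O(\rho^2)$. Also $\log\cosh(t/2)\le\min(t/2,\,t^2/8)$. By (2), the ratio (A.2) is $O\{\rho^2|q(x_1)|(1+t)+\rho t^2\}$. Lemma 1 gives $\chi^2\lesssim I_\gamma$, and (A.1) gives $nI_\gamma\gtrsim\log(1/\eta)$.

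Adding the bound of Step 1 to that of Step 2 or Step 3 proves the theorem. For $\bullet=\cup$, Step 1 suffices. ∎

All baseline hazards in this proof are bounded. They therefore satisfy the condition of Zhu and Shao whenever the reference baseline does.

We next show that there are no further obstacles. Given the pilot sample, the mean of $R_n$ under $\Psi$ is

$$
R(\tilde\Psi;w,t,\phi)=E\Big\{\phi(X)\int_0^twGS(\lambda-\tilde\lambda)\,du\Big\}. \tag{5}
$$

Let $\zeta_J$ be the supremum of $|R_n-R|/\|w\|$ over all the candidates $\tilde\Psi$ and all the $w,t,\phi$ in (3). The next two lemmas assume $(C_1)$–$(C_3)$ and $\Psi\in\Theta(s,\rho)$. Their constants may also depend on a fixed $\eta\in(0,1)$.

**Lemma 2.** With probability at least $1-\eta/3$,

$$
\hat G(t)\asymp G(t)+1/n\quad\text{for all }t. \tag{6}
$$

Given a pilot sample satisfying (6), $E\zeta_J\lesssim\{\log(2|J|)/n\}^{1/2}$ for each fixed nonempty $J$.

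**Lemma 3.** Assume (6), and let $\delta\ge n^{-1/2}$. Suppose $\Psi,\tilde\Psi\in\Theta(s,\rho)$ have active sets in $J$, and

$$
|R(\tilde\Psi;w,t,\phi)|\le\delta\|w\|\quad\text{for all }w\in\mathcal W,\ t\le1,\ \phi\in\mathcal F_J .
$$

For each $\bullet\in\{\cup,\beta,\gamma\}$, if $J_\bullet\ne\tilde J_\bullet$, then $I_\bullet\lesssim\delta^2$.

Lemma 3 is the main step. It is global, in that the two parameters need not be close, and its constants do not depend on $p$, $s$ or $G$.

**Theorem 2.** Assume $(C_1)$–$(C_3)$, and let $0<\rho\le1$ and $0<\eta<1$. There is a constant $K$, depending only on $L$ and $\eta$, with the following property. For each $\bullet\in\{\cup,\beta,\gamma\}$, if

$$
n\ge K\left\{\frac{\log2p}{I_\cup}+\frac{\log2s}{I_\bullet}\right\},
$$

then the method of Section 2, applied to $2n$ observations, gives $\hat J_\bullet=J_\bullet$ with probability at least $1-\eta$ under every $\Psi\in\Theta(s,\rho)$.

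**Proof of Theorem 2.** Let $J\supset J_\cup$. Since $R(\Psi;\cdot)=0$, criterion (3) is at most $\zeta_J$ at $\Psi$. Hence $\hat\Psi_J$ satisfies the hypothesis of Lemma 3 with $\delta_J=2\zeta_J+n^{-1/2}$.

By Lemma 2 and Markov's inequality, with probability at least $1-\eta$ we have (6) together with

$$
\delta_{\{1,\dots,p\}}^2\lesssim\frac{\log2p}{n},\qquad \delta_{J_\cup}^2\lesssim\frac{\log2s}{n}. \tag{B.1}
$$

The second bound is not needed if $J_\cup$ is empty. For large $K$, Lemma 3 and the first bound force $\hat J_\cup=J_\cup$. The second stage then uses the nonrandom set $J_\cup$, so Lemma 3 and the second bound force $\hat J_\bullet=J_\bullet$. ∎

Under $(C_1)$–$(C_3)$, for bounded $s$ and $\rho\le\rho_0$, the minimax sample size at error probability $1/4$ is therefore of exact order

$$
\frac{\log2p}{I_\cup}+\frac1{I_\bullet}. \tag{7}
$$

Now let $p$ be fixed, and let $G$ and $\rho\le\rho_0$ vary with $n$. Since $I_\cup\ge I_\bullet$, uniformly consistent recovery of $J_\bullet$ is possible if and only if $nI_\bullet\to\infty$.

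Table 1 evaluates (7) when $m_k\asymp\varepsilon^k$. This covers $C\equiv\varepsilon$, as well as uniform or exponential censoring with mean $\varepsilon\le1$.

Table 1: Minimax Sample Size for Fixed $\nu$, $s$ and $\rho\le\rho_0$

| Target | Binary covariates | At least three values |
|---|---|---|
| Active set $J_\cup$ | $\varepsilon^{-3}\log2p$ | $\varepsilon^{-1}\log2p$ |
| Latency $J_\beta$ | $\varepsilon^{-3}\log2p$ | $\varepsilon^{-1}\log2p+\varepsilon^{-3}$ |
| Incidence $J_\gamma$ | $\varepsilon^{-3}\log2p+\varepsilon^{-5}$ | $\varepsilon^{-1}\log2p$ |

With at least three values, the curvature of $\log\pi$ reveals the incidence variables from the earliest events. Even then, Theorem 1 shows that their signs require order $\varepsilon^{-3}$ patients. A study can thus establish that a covariate affects cure while being unable to say in which direction.

## 4. A Numerical Illustration

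The fifth-power barrier also arises with large effects. Consider a two-arm trial, put $v=1-e^{-t}$, and compare two scenarios.

- **Scenario A.** The cure rate is 55% in both arms. The hazard ratio among the uncured is 2, and the baseline survival function is $1-v$.
- **Scenario B.** The cure rate is 10% in the control arm and 40% in the treated arm. The hazard ratio is 3, and the baseline survival function is $1-v/2$ during follow-up.

The control arm has $F=0.45v$ in both scenarios. In the treated arm,

$$
F_A=0.9v-0.45v^2,\qquad F_B=F_A+0.075v^3 .
$$

Suppose everyone is followed until $v=v_0$. Under A, $v_0$ is the fraction of uncured controls whose event is seen. For one treated patient,

$$
\chi^2(P_B,P_A)=0.05625\int_0^{v_0}\frac{v^4}{1-v}\,dv+\frac{(0.075v_0^3)^2}{1-0.9v_0+0.45v_0^2}.
$$

As in (A.1), a test with both error probabilities at most 5% needs $n_1\chi^2\ge0.9\log19$, where $n_1$ is the number of treated patients. Table 2 gives the resulting bounds, which hold for any number of controls.

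Table 2: Treated Patients Needed to Distinguish the Two Scenarios

| $v_0$ | $\chi^2$ | Lower bound on $n_1$ |
|---|---|---|
| 0.50 | $7.43\times10^{-4}$ | 3,500 |
| 0.25 | $1.56\times10^{-5}$ | 169,000 |
| 0.10 | $1.29\times10^{-7}$ | 20,000,000 |

## 5. Discussion

No choice of penalty or tuning rule can give a uniform selection guarantee better than Theorem 1. Moreover, the integral in the condition of Zhu and Shao does not determine the difficulty of selection. Compare following everyone until time $\varepsilon$ with following a fraction $\varepsilon$ of patients until time one and the rest not at all. Both designs have $EC=\varepsilon$ and the same order of expected events. With binary covariates and fixed $p$ and $\rho\le\rho_0$, incidence selection takes order $\varepsilon^{-5}$ patients in the first design and $\varepsilon^{-1}$ in the second.

The results have limitations. They are worst-case statements, and particular parameter values can be easier. When $s$ grows, a factor $\log2s$ separates the second terms of the two bounds. The upper bound uses the covariate law, the reference time scale and the constants defining $\Theta(s,\rho)$. The method serves to prove sharpness, and we do not claim that it can be computed efficiently. We leave open whether the adaptive lasso or SCAD attains (7).

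## 6. Supplementary Material

**Proof of Lemma 1.** Separating observed events from censored observations,

$$
\chi^2=E\int_0^\infty G\,\frac{(\tilde f-f)^2}{f}\,dt+E\,\frac{\{\tilde F(C|X)-F(C|X)\}^2}{S(C|X)} .
$$

By Cauchy–Schwarz, $\{\tilde F(C)-F(C)\}^2\le\int_0^C(\tilde f-f)^2/f\,dt$. The second term is therefore at most four times the first. With $U=|\log(\tilde f/f)|$,

$$
(\tilde f-f)^2/f\le fU^2e^{2U}\lesssim U^2e^{-t/2}.
$$

Finally, for $k=0,1,2$,

$$
\int_0^\infty G(t)\,t^{2k}(1+t)^2e^{-t/2}\,dt=E\int_0^Ct^{2k}(1+t)^2e^{-t/2}\,dt\lesssim m_{2k+1}.\qquad ∎
$$

**A weak norm.** Fix $J$, and let $\Psi$ and $\tilde\Psi$ have active sets in $J$. For a bounded function $Z$ of $x_J$, write

$$
\bar Z=EZ(X),\qquad \|Z\|_*=\sup_{\phi\in\mathcal F_J}|E\phi(X)Z(X)|,\qquad [Z]=\|Z-\bar Z\|_* .
$$

Call a function of $x$ *regular* if it has the form

$$
\Phi(\gamma^{\mathrm T}x,\ \beta^{\mathrm T}x,\ \tilde\gamma^{\mathrm T}x,\ \tilde\beta^{\mathrm T}x;\ c).
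$$

Here $c$ is a vector of bounded scalars, and $\Phi$ is infinitely differentiable near a fixed compact box containing its arguments. The scalars may include $\alpha$, $\tilde\alpha$, means of regular functions, and $H(t),\tilde H(t)$ for $t\le1$. Only finitely many functions $\Phi$ occur below. Note that $\pi$, $1-\pi$, $\theta$ and $S$ are bounded away from zero. We use four facts.

**(a)** We have $|\bar Z|\le\|Z\|_*\le L^2\|Z\|_\infty$. Consequently $[Z]\lesssim\|Z-c_0\|_*$ for every constant $c_0$.

This holds because $1\in\mathcal F_J$ and all members of $\mathcal F_J$ are bounded by $L^2$.

**(b)** If $M$ is regular, then $\|M\|_A\lesssim1$ and $\|MZ\|_*\lesssim\|Z\|_*$. The same is true of $M=x_j$ for $j\in J$.

Extend $\Phi$ to a smooth function with compact support, and apply Fourier inversion in its first four arguments. A frequency $\xi\in\mathbb R^4$ produces $\omega=\xi_1\gamma+\xi_2\beta+\xi_3\tilde\gamma+\xi_4\tilde\beta$, with $\|\omega\|_1\le L\|\xi\|_1$. The transform decays rapidly, uniformly in $c$, so $\|M\|_A\lesssim1$. The same argument covers $x_j$. The norm $\|\cdot\|_A$ is submultiplicative, because $1+\|\omega+\omega'\|_1\le(1+\|\omega\|_1)(1+\|\omega'\|_1)$. Hence $\|MZ\|_*\le\|M\|_A\|Z\|_*$.

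**(c)** If $Z$ is regular and $\varphi$ is smooth near its range on the box, then $[\varphi(Z)]\lesssim[Z]$. This remains true when $\varphi$ depends smoothly on a bounded scalar.

Apply (a) and (b) to

$$
\varphi(Z)-\varphi(\bar Z)=(Z-\bar Z)\int_0^1\varphi'\{\bar Z+u(Z-\bar Z)\}\,du .
$$

**(d)** For smooth $Z$ and $j\in J$, with infima taken over $[-L,L]^J$,

$$
[Z]\gtrsim\inf|\partial_jZ|,\qquad [Z]\gtrsim\sqrt\kappa\,\inf|\partial_j^2Z| .
$$

Let $E_j(\cdot)=E(r_j\,\cdot)$. Under $E_j$, the covariate $X_j$ has law $\nu$ and is independent of the others. By (b), $|E_jX_jZ|\lesssim[Z]$, and by definition $|E_jq(X_j)Z|\le\sqrt\kappa\,[Z]$. If either infimum is positive, that derivative has constant sign. In the first case $|E_jX_jZ|\ge\inf|\partial_jZ|$, since $X_j$ has mean zero and variance one. In the second case (2) gives $|E_jq(X_j)Z|\ge\frac12\kappa\inf|\partial_j^2Z|$.

**Proof of Lemma 2.** We have $P(T\ge t)=G(t)ES(t|X)\asymp G(t)$. By the quantile transformation, the pilot counts can be written as $N\{P(T\ge t)\}$, where $N(u)$ counts the points below $u$ among $n$ independent uniform variables. For $2^l\le n$, Chebyshev's inequality gives

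$$
P\{|N(2^l/n)-2^l|>2^{l-1}\}\le4\cdot2^{-l}.
$$

Sum over $l\ge l_0$, with $l_0$ depending only on $\eta$. By monotonicity, $1+N(u)\asymp1+nu$ on $[0,1]$ with probability at least $1-\eta/3$. This proves (6).

Now condition on the pilot sample. Let $\mathbb P_n$ be the empirical law of the other observations. We claim that, for square integrable $a=a(T,\Delta)$,

$$
E\sup_{t,\ \phi\in\mathcal F_J}\big|(\mathbb P_n-P_\Psi)\{a\,\mathbb I(T\le t)\,\phi\}\big|\lesssim\{Ea^2\log(2|J|)/n\}^{1/2}. \tag{C.1}
$$

Symmetrize with independent signs $\epsilon_i$, condition on the data, and order the observations by $T_i$. Lévy's maximal inequality removes the supremum over $t$ at the cost of a factor two (Ledoux and Talagrand, 1991, Proposition 2.3). By the definition of $\|\cdot\|_A$, it remains to bound $n^{-1}E_\epsilon\max_{v\in\mathcal V_J}Y_v$, where

$$
Y_v=\sup_{\omega\in\mathbb R^J}(1+\|\omega\|_1)^{-2}\Big|\sum_i\epsilon_ia_iv(X_i)e^{\mathrm i\omega^{\mathrm T}X_{i,J}}\Big| .
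$$

The contraction principle states that applying 1-Lipschitz maps vanishing at zero to the summands at most doubles the expected supremum of a Rademacher process (Ledoux and Talagrand, 1991, Theorem 4.12). Apply it to $\sin$ and $\cos-1$, and put $\Sigma^2=\sum_ia_i^2$. The unweighted supremum over $\|\omega\|_1\le2^l$ then has mean at most a constant times

$$
\Sigma+2^lE_\epsilon\max_{j\in J}\Big|\sum_i\epsilon_ia_iv(X_i)X_{ij}\Big|\lesssim2^l\,\Sigma\sqrt{\log2|J|}.
$$

Summing over dyadic shells, whose weights are $O(4^{-l})$, gives $E_\epsilon Y_v\lesssim\Sigma\sqrt{\log2|J|}$.

Changing $\epsilon_i$ changes $Y_v$ by at most $2L^2|a_i|$. By the bounded differences inequality, $Y_v-E_\epsilon Y_v$ is sub-Gaussian with scale $O(\Sigma)$. The maximum over the at most $2|J|+1$ choices of $v$ therefore obeys the same bound. Since $E\Sigma\le(nEa^2)^{1/2}$, (C.1) follows.

For the first part of $R_n$, use $a=\Delta w(T)\mathbb I(T\le1)$. Then $Ea^2\lesssim\int_0^1w^2G\lesssim\|w\|^2$ by (6).

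For the second part, (b) gives $\|\tilde\lambda(u|\cdot)\|_A\lesssim1$, uniformly in $\tilde\Psi$ and $u\le1$. Apply (C.1) with $a=\mathbb I(T\ge u)$ and integrate over $u$. The expected supremum is at most a constant times

$$
\{\log(2|J|)/n\}^{1/2}\int_0^1w\sqrt G\,du\lesssim\{\log(2|J|)/n\}^{1/2}\|w\| .
$$

Summing over the four weights completes the proof. ∎

**Proof of Lemma 3.** By (5), the hypothesis says that

$$
\sup_{t\le1}\Big\|\int_0^twGS(\lambda-\tilde\lambda)\,du\Big\|_*\le\delta\|w\|,\qquad w\in\mathcal W. \tag{D.1}
$$

In a bound of this form, the integrand may be multiplied by a regular function $M(u)$ that depends on time through $H(u)$ and $\tilde H(u)$, at the cost of a constant. Indeed, if $D(t)$ denotes the original integral, the new one is $M(t)D(t)-\int_0^t\dot MD\,du$. Both $M$ and $\dot M$ have bounded $A$-norm by (b), since $h,\tilde h\le L$. We call this the multiplier rule.

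*Step 1: the distribution functions are close.* We show that, for $t\le1$ with $G(t)>0$,

$$
\|F(t)-\tilde F(t)\|_*\lesssim\delta\,G(t)^{-1/2}. \tag{D.2}
$$

If $G(t)<1/n$, the right side is at least one and (a) suffices. Otherwise $\hat G\asymp G$ on $[0,t]$. The multiplier rule, with $M=1/S$ and $w=\hat G^{-1/2}$, gives

$$
\sup_{t'\le1}\Big\|\int_0^{t'}\hat G^{-1/2}G(\lambda-\tilde\lambda)\,du\Big\|_*\lesssim\delta .
$$

Consider the interval $\{u\le t:2^{-l-1}<G(u)\le2^{-l}\}$. There $\hat G^{1/2}/G$ is a product of two monotone functions, and its supremum and total variation are $O(2^{l/2})$. Integrating by parts, the integral of $\lambda-\tilde\lambda$ over this interval has weak norm $O(\delta2^{l/2})$. Summing over the $l\ge0$ with $2^{-l}\ge G(t)$ gives

$$
\Big\|\int_0^t(\lambda-\tilde\lambda)\,du\Big\|_*\lesssim\delta\,G(t)^{-1/2}.
$$

Now $F-\tilde F$ equals this integral times the regular function $\int_0^1S^y\tilde S^{1-y}\,dy$. Thus (D.2) follows from (b).

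*Step 2: eliminating the baseline hazards.* Define

$$
W=\frac{\tilde\pi\tilde\theta}{\pi\theta},\qquad V=\tilde\theta\Big(\frac{\tilde\pi}{\pi}-1\Big)=W\theta-\tilde\theta,\qquad \Xi(y)=W+V\,\frac{e^{\theta y}-1}{\theta}.
$$

We have $f=h\theta(\pi-F)$, the same identity with tildes, and

$$
(\tilde\pi-\tilde F)S=(\tilde\pi-F)\tilde S+(1-\tilde\pi)(F-\tilde F).
$$

Since $\tilde\theta(\tilde\pi-F)=\theta\pi e^{-\theta H}\,\Xi(H)$, it follows that

$$
S(\lambda-\tilde\lambda)=\theta\pi e^{-\theta H}\{h-\tilde h\,\Xi(H)\}-\frac{\tilde h\tilde\theta(1-\tilde\pi)}{\tilde S}\,(F-\tilde F).
$$

By (b) and (D.2), the last term contributes at most a constant times $\delta\int_0^1w\sqrt G\lesssim\delta\|w\|$ to (D.1). Remove it, and apply the multiplier rule with $M=e^{\theta H}/(\theta\pi)$. The term involving $h$ is then constant in $x$. By (a) and (6), for $k=0,1,2$,

$$
\sup_{t\le1}\Big[\int_0^tu^kG\,\tilde h\,\Xi\{H(u)\}\,du\Big]\lesssim\delta_k,\qquad \delta_k=\delta\,(m_{2k+1}+1/n)^{1/2}. \tag{D.3}
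$$

*Step 3: separating three orders in time.* Put

$$
N_0=[W],\qquad N_1=[V],\qquad N_2=|\bar V|\,[\theta].
$$

We show that

$$
N_k\lesssim\delta/\sqrt{m_{2k+1}},\qquad k=0,1,2. \tag{D.4}
$$

Let $e_2(z)=(e^z-1-z)/z^2$ and $e_3(z)=\{e_2(z)-1/2\}/z$, both of which are entire. Then

$$
\Xi(y)=W+Vy+\tfrac12\bar V\theta y^2+y^2(V-\bar V)\,\theta e_2(\theta y)+y^3\,\bar V\theta^2e_3(\theta y).
$$

By (a)–(c), the seminorm $[\cdot]$ of the last two terms is $O(y^2N_1+y^3N_2)$ for $0\le y\le L$. For $\phi\in\mathcal F_J$, define $Q_\phi(y)=c_0+c_1y+c_2y^2$, where

$$
c_0=E\phi(W-\bar W),\qquad c_1=E\phi(V-\bar V),\qquad c_2=\tfrac12\bar V\,E\phi(\theta-\bar\theta).
$$

Let $0<\tau\le1$ and $\mu_k=E\min(C,\tau)^k$. The constants in the next two displays do not depend on $\tau$.

The function $Q_\phi\{H(u)\}$ has constant sign on each of at most three intervals covering $[0,\tau]$. Applying (D.3) on each of them gives

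$$
\int_0^\tau u^kG\,\tilde h\,|Q_\phi(H)|\,du\lesssim\delta_k+\mu_{k+3}N_1+\mu_{k+4}N_2 .
$$

For a lower bound on the same integral, use $\tilde h\ge h/L^2$ and $u/L\le H(u)\le Lu$, and substitute $y=H(u)$. Scaling and the equivalence of norms on quadratic polynomials give

$$
\int_0^\tau u^kG\,\tilde h\,|Q_\phi(H)|\,du\gtrsim E\int_0^{H(C\wedge\tau)}y^k|Q_\phi(y)|\,dy\gtrsim\sum_{i=0}^2|c_i|\,\mu_{k+i+1}.
$$

Take the supremum over $\phi$ for each $i$ in turn, and use $\mu_{l+1}\le\tau\mu_l$. For a constant $K_1\ge1$,

$$
\sum_{i=0}^2\mu_{k+i+1}N_i\le K_1\delta_k+K_1\tau\sum_{i=0}^2\mu_{k+i+1}N_i .
$$

Choose $\tau=1/(2K_1)$ and absorb the last term. Since $\mu_l\ge\tau^lm_l$, the term $i=k$ gives $m_{2k+1}N_k\lesssim\delta_k$. This proves (D.4) when $m_{2k+1}\ge1/n$. Otherwise the right side of (D.4) is at least one, and $N_k\lesssim1$ by (a).

*Step 4: reading off the supports.* Recall that $m_1\ge m_3\ge m_5$. First, (c) and (D.4) give

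$$
[\log W]\lesssim\delta/\sqrt{m_1}. \tag{D.5}
$$

Next, $\bar W\theta-\tilde\theta=V-(W-\bar W)\theta$, so

$$
[\bar W\theta-\tilde\theta]\lesssim N_1+N_0\lesssim\delta/\sqrt{m_3}. \tag{D.6}
$$

In particular, $[1/\tilde\theta]\lesssim[\tilde\theta]\lesssim[\theta]+\delta/\sqrt{m_3}$. Since $\tilde\pi/\pi-1=(V-\bar V)/\tilde\theta+\bar V/\tilde\theta$,

$$
[\tilde\pi/\pi]\lesssim N_1+|\bar V|\,[1/\tilde\theta]\lesssim\delta/\sqrt{m_5}. \tag{D.7}
$$

We now apply (d) to each target.

- Suppose exactly one of $\beta_j,\tilde\beta_j$ is zero. Then $|\partial_j(\bar W\theta-\tilde\theta)|\gtrsim\rho$ everywhere, and (D.6) gives $I_\beta=m_3\rho^2\lesssim\delta^2$.

- Suppose exactly one of $\gamma_j,\tilde\gamma_j$ is zero. Then $|\partial_j(\tilde\pi/\pi)|\gtrsim\rho$ everywhere, and (D.7) gives $m_5\rho^2\lesssim\delta^2$. Also
$$
|\partial_j^2\log W|=|\gamma_j^2\pi(1-\pi)-\tilde\gamma_j^2\tilde\pi(1-\tilde\pi)|\gtrsim\rho^2 ,
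$$
so (D.5) gives $\kappa m_1\rho^4\lesssim\delta^2$. Hence $I_\gamma\lesssim\delta^2$.

- Suppose $j$ is active under exactly one of the two parameters. If both of its coefficients are nonzero there, the preceding cases give $I_\cup\le I_\beta+I_\gamma\lesssim\delta^2$. If only one is nonzero, then $|\partial_j\log W|\gtrsim\rho$ everywhere, and (D.5) gives $I_\cup\lesssim m_1\rho^2\lesssim\delta^2$.

This completes the proof. ∎

## References

BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* **39**, 930–945.

BI, Y., GHOSH, D. AND SELUKAR, S. (2026). A comparative study of two-sample hypothesis tests in the presence of long-term survivors. arXiv:2605.03198.

FANG, H.-B., LI, G. AND SUN, J. (2005). Maximum likelihood estimation in a semiparametric logistic/proportional-hazards mixture model. *Scandinavian Journal of Statistics* **32**, 59–75.

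HANIN, L. AND HUANG, L.-S. (2014). Identifiability of cure models revisited. *Journal of Multivariate Analysis* **130**, 261–274.

KUK, A. Y. C. AND CHEN, C.-H. (1992). A mixture model combining logistic regression with proportional hazards regression. *Biometrika* **79**, 531–541.

LEDOUX, M. AND TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer.

LI, C.-S., TAYLOR, J. M. G. AND SY, J. P. (2001). Identifiability of cure models. *Statistics & Probability Letters* **54**, 389–395.

LIN, D. Y., WEI, L. J. AND YING, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika* **80**, 557–572.

LIU, X., PENG, Y., TU, D. AND LIANG, H. (2012). Variable selection in semiparametric cure models based on penalized likelihood, with application to breast cancer clinical trials. *Statistics in Medicine* **31**, 2882–2891.

MASUD, A., TU, W. AND YU, Z. (2018). Variable selection for mixture and promotion time cure rate models. *Statistical Methods in Medical Research* **27**, 2185–2199.

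MUSTA, E., PATILEA, V. AND VAN KEILEGOM, I. (2022). A 2-step estimation procedure for semiparametric mixture cure models. arXiv:2207.08237.

PAPADOPOULOS, G. AND SANTOS SILVA, J. M. C. (2012). Identification issues in some double-index models for non-negative data. *Economics Letters* **117**, 365–367.

SY, J. P. AND TAYLOR, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* **56**, 227–236.

WAINWRIGHT, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* **55**, 5728–5741.

ZHU, Z. AND SHAO, Y. (n.d.). On consistent variable selection in semiparametric mixture cure models.
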